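# Convergence and Margin of Weight Averaging in Adversarial Training with an Arbitrary ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training alternates between attacking a model and refitting it. Charles, Rajput, Wright and Papailiopoulos showed that if an arbitrary empirical risk minimizer (ERM) does the refitting, then reaching large margin on separable data in $\mathbb R^d$ can take $\exp(\Omega(d))$ rounds. We ask whether averaging the returned models removes this barrier. The answer depends on which model is attacked. Attacking the last model can still take $\exp(\Omega(d))$ rounds, and attacking the running average can take $\exp(\Omega(d^{1/3}))$. Attacking both takes $\Theta(d^{4/3})$ rounds in the worst case, with the lower bound coming from finite generalized quadrangles. We also determine the optimal rate among deterministic schemes that see only the ERM's outputs. With $k$ perturbations of size $\alpha$ per round, $\Theta(d\ln(1/\epsilon)/\ln(k+1))$ rounds are necessary and sufficient for margin $(1-\epsilon)\alpha$.

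## 1 Introduction

Adversarial training makes a model robust by repeatedly adding worst-case perturbations to its training data [1]. Part of its appeal is that it can be wrapped around any learning algorithm. It is therefore useful to know how much robustness the wrapper itself enforces, and how much depends on the preferences of the learner.

Charles et al. [2] isolate this issue with a game on linearly separable data. One player adds adversarial examples against the current classifier. The other returns any linear separator of all the points seen so far. The second player can keep the margin small for exponentially many rounds. To obtain polynomial bounds, Charles et al. replace the arbitrary learner by gradient updates.

Their lower bound has a suggestive feature. Its classifiers share a small component along the max-margin direction, and their other components nearly cancel. Each classifier is poor, but their average can be very good. Weight averaging is also known to help adversarial training in practice [3, 4]. This raises the question: *can averaging extract a robust classifier from a learner that never returns one?*

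**Our contributions.** We show that it can, provided the right models are attacked. If the attack targets only the last model, or only the running average, an ERM can keep every linear combination of its outputs at small margin for superpolynomially many rounds. If it targets both, the plain average has large margin after $O(d^{4/3})$ rounds, for every ERM. The exponent $4/3$ is sharp. The bound does not depend on the number of examples, their norms, or the gap between the attack radius and the max-margin. We then allow arbitrary attacks and find the optimal trade-off between rounds, attacks per round and accuracy.

### 1.1 Related Work

The closest work is [2], whose game we use. Later convergence analyses of adversarial training on separable data concern specific optimizers [5, 6, 7]. Rajput et al. [8] study arbitrary ERMs under a single round of augmentation. They show that if random perturbations have radius comparable to the margin, exponentially many are needed. With direct access to the data, one can find a robust halfspace by convex programming [9]. Our subject is what can be obtained through a learner that one does not control.

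Montasser, Hanneke and Srebro [10] reduce robust learning to non-robust learning by boosting. For a finite perturbation set $\mathcal U$, their inner routine fits all perturbations of a sample $S$ using $O(\ln(|S||\mathcal U|))$ calls. For an $\epsilon$-net of the ball, this is $O(\ln|S|+d\ln(1/\epsilon))$ calls. The routine keeps weights on exponentially many points, trains on subsamples, and outputs a majority vote. They also prove an $\Omega(\ln|\mathcal U|)$ lower bound for a specially constructed $\mathcal U$. Our scheme in Section 5 outputs one linear classifier, never inspects the data, and saves a factor $\ln(k+1)$. Our matching lower bound holds for the Euclidean ball in the game of [2].

The proofs borrow several classical ideas. Attacking the average is a form of fictitious play [11], and Lemma 2 follows the Perceptron argument [12], as does the $\alpha$-Perceptron analysis in [2]. The exponent $4/3$ comes from Levenshtein's bound for spherical codes [13] and the codes of Cameron, Goethals and Seidel [14], which attain it. Balla [15] studies codes in the same range of parameters. Other tools are credited where they are used.

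## 2 Overview

Let $S\subset\mathbb R^d\times\{\pm1\}$ be finite, with $d\ge3$, and let $\|\cdot\|$ be the Euclidean norm. Define
$$m(w)=\min_{(x,y)\in S}y\langle w,x\rangle,\qquad \operatorname{margin}_S(w)=\frac{m(w)}{\|w\|}.$$
Note that $m(w+w')\ge m(w)+m(w')$. We write $\bar w=w/\|w\|$, with $\bar 0=0$.

**Assumption 1.** $S$ is linearly separable with max-margin $\gamma$, and the attack radius satisfies $0<\alpha<\gamma$.

**Adversarial training.** For $\|p\|\le1$, to *attack* $p$ is to add the point $(x-y\alpha p,\,y)$ for every $(x,y)\in S$. When $p=\bar w$, these are the adversarial examples against $w$ for any loss that decreases in $y\langle w,x\rangle$.

> **Algorithm 1: Adversarial training with an arbitrary ERM and averaging**
>
> Set $S'=\emptyset$ and $u_0=0$. For $t=1,2,\dots$:
> 1. Attack some vectors, and add the resulting points to $S'$.
> 2. Receive any linear separator $w_t$ of $S\cup S'$, and scale it so that $\|w_t\|=1$.
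> 3. Set $u_t=u_{t-1}+w_t$.

We call $u_t$ the average, since scaling does not change a classifier. Let $P_t$ consist of $0$ and all vectors attacked in rounds $1,\dots,t$. Then $w_t$ is a valid response exactly when
$$m(w_t)>\alpha\langle w_t,p\rangle\quad\text{for all }p\in P_t. \tag{1}$$
The max-margin classifier is always valid. As in [2], a sequence of valid responses is called *admissible*.

We consider four rules for step 1. None of them attacks in round 1. The rule LAST gives the game of [2].

| Rule | Attacked in round $t\ge2$ | Worst-case rounds to exceed margin $\mu\alpha$, for fixed $\mu\in(0,1)$ |
|---|---|---|
| LAST | $w_{t-1}$ | $\exp(\Omega(d))$ |
| AVG | $\bar u_{t-1}$ | $\exp(\Omega(d^{1/3}))$ |
| BOTH | $w_{t-1},\ \bar u_{t-1}$ | $\Theta(d^{4/3})$ |
| BOTH$^\pm$ | $w_{t-1},\ -w_{t-1},\ \bar u_{t-1}$ | $\Theta(d)$ |

**Main results.** The first result says that neither attack suffices alone.

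**Theorem 1 (Informal).** *Under LAST or AVG, an ERM can keep every linear combination of its outputs at small margin for superpolynomially many rounds.*

The two attacks together suffice, and we determine the rate.

**Theorem 2 (Informal).** *Under BOTH, the average reaches any fixed fraction of margin $\alpha$ in $O(d^{4/3})$ rounds. No other way of combining the models improves this order.*

Finally, we allow any deterministic choice of attacks and output based on the returned models.

**Theorem 3 (Informal).** *With $k$ attacks per round, the optimal number of rounds for margin $(1-\epsilon)\alpha$ is $\Theta(d\ln(1/\epsilon)/\ln(k+1))$.*

## 3 Fundamental Limits of Attacking the Last Model or the Average

Fix $\mu\in(0,1)$. We say that a rule *can be $\mu$-stalled for $T$ rounds* if there are two datasets $S_\pm$ with max-margin $\gamma$, and a sequence $w_1,\dots,w_T$ admissible for both, such that:

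- no vector in the span of $w_1,\dots,w_T$ has margin above $\mu\alpha$ on either dataset;
- no vector at all has margin above $\mu\alpha$ on both datasets.

The second property rules out nonlinear post-processing as well. Let $e_1,e_2$ be the first two coordinate vectors.

**Lemma 1.** *Suppose that $w_1,\dots,w_T$ are unit vectors orthogonal to $e_2$, and that the sets $P_t$ generated from them by a rule satisfy*
$$\langle w_t,p\rangle<\mu\langle w_t,e_1\rangle\quad\text{for all }t\le T,\ p\in P_t. \tag{2}$$
*Then the rule can be $\mu$-stalled for $T$ rounds.*

*Proof.* Let $z_\pm=\mu\alpha e_1\pm\sqrt{\gamma^2-\mu^2\alpha^2}\,e_2$ and $S_\pm=\{(z_\pm,1),(-z_\pm,-1)\}$. Both datasets have max-margin $\gamma$. On either one, $m(w)=\mu\alpha\langle w,e_1\rangle$ whenever $w\perp e_2$. This gives (1) and the first property. The two margins of any unit vector $w$ sum to $2\mu\alpha\langle w,e_1\rangle\le2\mu\alpha$, which gives the second. ∎

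**Theorem 4.** *Let $\mu\in(0,1)$.*

*(a) LAST can be $\mu$-stalled for $\lfloor\exp(\mu^4(d-2)/256)\rfloor$ rounds.*

*(b) AVG can be $\mu$-stalled for $2^n-1$ rounds, where $n=\lfloor(\mu^4d/630)^{1/3}\rfloor$.*

Part (a) is a small modification of the spherical code construction in [2]. Part (b) needs a walk whose steps are almost orthogonal to all of its earlier positions. At time $t$, the cosine may only be of order $t^{-1/2}$. Orthonormal steps achieve this but use one dimension per round. We expand that walk in the Haar basis and compress each scale separately, which fits $T$ steps into $O(\ln^3T)$ dimensions. The proof is in Appendix A.

## 4 Adversarial Training with Both Attacks

The two attacks have different roles. Attacking the average controls $\|u_t\|$. Attacking the last model forces $m(u_t)$ to grow. We begin with the first effect.

**Lemma 2.** *Let $w_1,w_2,\dots$ be unit vectors with partial sums $u_t$. If $\rho_t\ge\max\{0,\langle w_t,\bar u_{t-1}\rangle\}$ for each $t$, and $M_t=\rho_1+\dots+\rho_t$, then $\|u_t\|\le M_t+\sqrt t$.*

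*Proof.* The claim holds at $t=0$. By induction,
$$\|u_t\|^2\le(\|u_{t-1}\|+\rho_t)^2+1\le(M_t+\sqrt{t-1})^2+1\le(M_t+\sqrt t)^2.\qquad∎$$

If the average is attacked, (1) lets us take $\rho_t=m(w_t)/\alpha$. Since $m(u_t)\ge\alpha M_t$, we get
$$\operatorname{margin}_S(u_t)\ge\frac{\alpha M_t}{M_t+\sqrt t}\ge\alpha\Big(1-\frac{\sqrt t}{M_t}\Big). \tag{3}$$
It is therefore enough for the individual models to have margin somewhat above $\alpha/\sqrt t$. To force this, we use a weak form of Levenshtein's cubic bound [13].

**Lemma 3.** *Let $1/d\le\theta\le1/\sqrt{2d}$. If $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\theta$, then $N\le8d^2\theta$.*

*Proof.* Let $G$ be their Gram matrix. Both $G$ and its entrywise cube are positive semidefinite, so $\sum G_{ij}\ge0$ and $\sum G_{ij}^3\ge0$. Since $G$ has trace $N$ and rank at most $d$, we also have $\sum G_{ij}^2\ge N^2/d$.

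Put $b=1/(d\theta)$, so that $2\theta\le b\le1$, and let
$$f(x)=(x-\theta)(x+b)^2=x^3+(2b-\theta)x^2+b(b-2\theta)x-b/d.$$
Then $f(G_{ij})\le0$ for $i\ne j$, and $f(1)\le4$. Hence
$$4N\ge\sum_{i,j}f(G_{ij})\ge\frac{N^2(b-\theta)}d\ge\frac{N^2b}{2d}.\qquad∎$$

**Theorem 5.** *Let $0<\epsilon\le1/2$. Under BOTH, every admissible sequence satisfies $\operatorname{margin}_S(u_t)\ge(1-\epsilon)\alpha$ for all*
$$t\ge\max\{11\,d^{4/3}\epsilon^{-2/3},\ 8d\epsilon^{-2}\}.$$
*Under BOTH$^\pm$, the same holds for all $t\ge8d\epsilon^{-2}$.*

*Proof.* Let $\rho_s=m(w_s)/\alpha$. For BOTH, take $\theta=\min\{(2d\epsilon)^{-2/3},(2d)^{-1/2}\}$, which lies in the range of Lemma 3. The hypothesis on $t$ gives $t\ge16d^2\theta$ and $t\ge4/(\theta\epsilon)^2$.

By (1), the models with $\rho_s\le\theta$ have pairwise inner products at most $\theta$. There are thus at most $8d^2\theta\le t/2$ of them. So $M_t\ge\theta t/2\ge\sqrt t/\epsilon$, and (3) gives the claim.

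For BOTH$^\pm$, take $\theta=(2d)^{-1/2}$. The $N$ models with $\rho_s\le\theta$ now have pairwise inner products in $[-\theta,\theta]$. Their Gram matrix satisfies $N^2/d\le\sum G_{ij}^2\le N+N^2/(2d)$, so $N\le2d\le t/2$. Again $M_t\ge\theta t/2\ge\sqrt t/\epsilon$. ∎

Both exponents of $d$ are sharp.

**Theorem 6.** *Let $\mu\in(0,1)$ and $d\ge24$. Then BOTH can be $\mu$-stalled for $\lfloor\mu^4(d/24)^{4/3}/16\rfloor$ rounds, and BOTH$^\pm$ for $d-2$ rounds.*

An optimal spherical code does not by itself prove this. Its partial sums must also grow like $\sqrt t$ while having a very small positive correlation, at most, with every later codeword. We take the code of a generalized quadrangle, partition it into regular simplices, and give each simplex one extra coordinate that makes it orthonormal. The proof is in Appendix B.

## 5 Adversarial Training with General Attacks

A *$k$-attack scheme* is a deterministic procedure that attacks at most $k$ vectors of the unit ball in each round of Algorithm 1, and finally outputs a classifier. Its choices may depend on the returned models, but not otherwise on $S$. The four rules above are examples.

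**Theorem 7.** *Let $k\ge1$, $\epsilon\in(0,1)$, $b=\max\{1,\lfloor\log_5k\rfloor\}$ and $J=\lceil d/b\rceil$. There is a $k$-attack scheme that, for every dataset and every ERM, reaches margin at least $(1-\epsilon)\alpha$ within $9J\lceil36\ln(1/\epsilon)\rceil$ rounds. Its output is a nonnegative combination of the returned models.*

The scheme restarts the averaging argument inside a sequence of ellipsoids contained in the unit ball. These are essentially the Dikin ellipsoids of interior-point methods [16].

**Theorem 8.** *Let $0<\epsilon\le10^{-6}$, and put*
$$n=\Big\lfloor\frac{d-1}{256\ln(4k+4)}\Big\rfloor,\qquad L=\Big\lfloor\tfrac12\log_{10}\tfrac1{16\epsilon}\Big\rfloor-1.$$
*Suppose $n\ge1$. For every $k$-attack scheme using at most $nL$ rounds, there are a two-point dataset with $\gamma=(1+\epsilon)\alpha$ and an admissible sequence on which the output has margin less than $(1-\epsilon)\alpha$.*

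**Corollary 1.** *For $d\ge4000$, $1\le k\le e^{d/300}$ and $\epsilon\le10^{-6}$, the least number of rounds in which a $k$-attack scheme can guarantee margin $(1-\epsilon)\alpha$ under Assumption 1 is*
$$\Theta\Big(\frac{d\ln(1/\epsilon)}{\ln(k+1)}\Big),$$
*with universal constants.*

The difficulty in Theorem 8 is that attacks accumulate, so each response must respect every earlier attack. Stereographic projection turns responses into balls and attacks into points that the balls must avoid. The ERM then zooms in on a region from which the old points are far away. Both theorems are proved in Appendix C.

## 6 Conclusion

The exponential barrier for adversarial training with an arbitrary ERM can be removed without changing the learner. It suffices to average the models and to attack both the average and the last model, while either attack alone needs superpolynomially many rounds.

Several questions remain. We prove no upper bound for AVG, and do not know whether the exponent $1/3$ is sharp. We do not claim that the dependence on $\epsilon$ in Theorem 5 is optimal. Theorem 8 concerns deterministic schemes and uses $\gamma$ close to $\alpha$, and it would be interesting to relax either restriction.

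## A Proof of Theorem 4

### A.1 Proof of (a)

Let $T$ be the stated number of rounds. Choose independent uniform vectors $v_1,\dots,v_T\in\{\pm(d-2)^{-1/2}\}^{d-2}$, placed in the last $d-2$ coordinates. By Hoeffding's inequality, for $s\ne t$,
$$\mathbb P(\langle v_s,v_t\rangle>\mu^2/8)\le\exp(-\mu^4(d-2)/128)\le T^{-2}.$$
So some choice has all pairwise inner products at most $\mu^2/8$. Set $w_t=\frac\mu2e_1+\sqrt{1-\mu^2/4}\,v_t$. For $s<t$,
$$\langle w_t,w_s\rangle\le3\mu^2/8<\mu^2/2=\mu\langle w_t,e_1\rangle.$$
Lemma 1 applies. ∎

### A.2 Proof of (b)

We use a discrete version of the Lévy–Ciesielski construction of Brownian motion, with a Johnson–Lindenstrauss type compression at each scale. Assume $n\ge1$, and put $T=2^n-1$, $a=\mu/5$ and $K=\lceil n^2/a^4\rceil$.

**The basis.** Split $\{1,\dots,T\}$ into epochs $E_i=\{2^i,\dots,2^{i+1}-1\}$ for $0\le i<n$. Write $i(t)$ for the epoch containing $t$. The Haar basis on $E_i$ consists of:

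- the *constant* $2^{-i/2}\mathbf 1_{E_i}$;
- for each *depth* $0\le j<i$ and each dyadic interval $I\subseteq E_i$ of length $2^{i-j}$, the *wavelet* equal to $|I|^{-1/2}$ on the first half of $I$, to $-|I|^{-1/2}$ on the second half, and to zero elsewhere.

Together these functions form an orthonormal basis of $\mathbb R^T$. For a basis function $h$, let $\hat h(s)=\sum_{t\le s}h(t)$. Parseval's identity gives
$$\sum_hh(t)^2=1,\qquad\sum_h\hat h(s)^2=s,\qquad\sum_hh(t)\hat h(s)=0\quad(s<t). \tag{4}$$
If $h$ is the wavelet on $I$, then $\hat h$ vanishes outside $I$ and $|\hat h|\le|I|^{1/2}/2$.

**The models.** Choose orthonormal vectors $f_0,\dots,f_{n-1}$ and $K$-dimensional subspaces $F_0,\dots,F_{n-1}$, all mutually orthogonal and orthogonal to $e_1,e_2$. This is possible because $2+n+nK\le630n^3/\mu^4\le d$.

Assign a unit vector $g_h$ to each basis function. The constant on $E_i$ gets $ae_1+\sqrt{1-a^2}f_i$. Each wavelet of depth $j$ independently gets a uniform element of $\{\pm K^{-1/2}\}^K\subset F_j$. Define
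$$w_t=\sum_hh(t)g_h,\qquad\text{so that}\qquad u_s=\sum_h\hat h(s)g_h.$$

The sum for $w_t$ involves one constant and at most one wavelet of each depth. Their vectors are orthonormal, so
$$\|w_t\|=1,\qquad\langle w_t,e_1\rangle=a2^{-i(t)/2}>0.$$
The sum for $u_s$ also involves at most one wavelet of each depth. The only cross terms in $\|u_s\|^2$ come from pairs of constants, and they are nonnegative. Thus $\|u_s\|^2\ge s\ge2^{i(s)}$.

**The inner products.** Fix $s<t$ and put $r=2^{(i(s)-i(t))/2}$. By (4), the diagonal terms of $\langle w_t,u_s\rangle$ sum to zero, leaving
$$\langle w_t,u_s\rangle=\sum_{h\ne h'}h(t)\,\widehat{h'}(s)\,\langle g_h,g_{h'}\rangle.$$
Pairs of constants contribute at most
$$a^22^{-i(t)/2}\sum_{i\le i(s)}2^{i/2}\le4a^2r.$$

Every other nonzero term pairs two distinct wavelets of the same depth $j$, with $t$ in the interval of the first and $s$ in the interval of the second. There is at most one such pair for each depth, and for it
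$$|h(t)\,\widehat{h'}(s)|\le2^{-(i(t)-j)/2}\cdot\tfrac12\,2^{(i(s)-j)/2}=r/2.$$
The total contribution $X$ of these pairs is therefore a sum of at most $nK$ independent signs, with deterministic coefficients of size at most $r/(2K)$. By Hoeffding's inequality,
$$\mathbb P(X\ge a^2r)\le\exp(-2a^4K/n)\le e^{-2n}.$$

There are fewer than $4^n$ pairs $s<t$, so some choice of the $g_h$ avoids all of these events. For that choice,
$$\langle w_t,u_s\rangle<5a^2r=\mu\langle w_t,e_1\rangle\,2^{i(s)/2}\le\mu\langle w_t,e_1\rangle\|u_s\|.$$
This is (2) for AVG. ∎

## B Proof of Theorem 6

We first reduce the problem to finding a suitably ordered code.

**Lemma 4.** *Let $\theta>0$ and $1\le T\le\mu^4/(16\theta^2)$. Suppose that unit vectors $v_1,\dots,v_T\in\mathbb R^{d-2}$, with partial sums $V_s$, satisfy*
$$\|V_s\|^2=s,\qquad\langle v_t,v_s\rangle\le\theta,\qquad\langle v_t,V_s\rangle\le\theta\sqrt s\qquad(s<t). \tag{5}$$
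*Then BOTH can be $\mu$-stalled for $T$ rounds. If the $v_t$ are orthonormal, so can BOTH$^\pm$.*

*Proof.* Place the $v_t$ in the last $d-2$ coordinates. Put $a=2\theta/\mu\le\mu/2$ and $w_t=ae_1+\sqrt{1-a^2}\,v_t$. For $s<t\le T$ we have $\|u_s\|^2=a^2s^2+(1-a^2)s\ge s$. Hence $\langle w_t,w_s\rangle$ and $\langle w_t,\bar u_s\rangle$ are both at most
$$a^2\sqrt s+\theta<2\theta=\mu\langle w_t,e_1\rangle,$$
where we used $\sqrt s<\mu^2/(4\theta)$. In the orthonormal case, also $\langle w_t,-w_s\rangle=-a^2<0$. Now apply Lemma 1. ∎

Taking $d-2$ orthonormal vectors and a sufficiently small $\theta$ proves the claim for BOTH$^\pm$. For BOTH we use standard facts about the elliptic quadric generalized quadrangle $Q(5,q)$.

**Proposition 1** ([17], Sections 1.2, 3.1 and 3.4). *For each prime power $q$, there is a generalized quadrangle with $N=(q+1)(q^3+1)$ points and $q+1$ points on each line. It has a spread, that is, a set of $q^3+1$ lines that partition the points. Its collinearity graph is strongly regular of degree $q(q^2+1)$. Adjacent points have $q-1$ common neighbors, and distinct nonadjacent points have $q^2+1$.*

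The next lemma gives the code of [14]. We include the computation.

**Lemma 5.** *There are unit vectors $c_x\in\mathbb R^{q(q^2-q+1)}$, one for each point $x$, such that $\langle c_x,c_{x'}\rangle=-1/q$ for distinct collinear points and $\langle c_x,c_{x'}\rangle=1/q^2$ for noncollinear points. The vectors on any line sum to zero.*

*Proof.* Let $A$ be the adjacency matrix. By strong regularity, its eigenvalues on $\mathbf 1^\perp$ are $q-1$ and $-(q^2+1)$. Consider
$$G=I-\frac1qA+\frac1{q^2}(\mathbf 1\mathbf 1^T-I-A).$$
Each point has $q^4$ non-neighbors, so $G\mathbf 1=0$. On the two eigenspaces of $A$ in $\mathbf 1^\perp$, the matrix $G$ acts as $0$ and $(q+1)^2/q$, respectively. Thus $G$ is positive semidefinite. Its trace is $N$, so its rank is $Nq/(q+1)^2=q(q^2-q+1)$.

Take vectors with Gram matrix $G$. Their sum over a line has squared norm $(q+1)-(q+1)q/q=0$. ∎

*Proof of Theorem 6 for BOTH.* Let $q$ be the largest power of two with $3q^3\le d$. Then $q\ge2$ and $q>(d/24)^{1/3}$.

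Fix a spread. For each of its lines $\ell$, introduce a new coordinate vector $f_\ell$, and for $x\in\ell$ set
$$v_x=\sqrt{\frac q{q+1}}\,c_x+\frac1{\sqrt{q+1}}\,f_\ell.$$
By Lemma 5, these vectors have three properties.

1. The vectors of one spread line are orthonormal.
2. Their sum is $\sqrt{q+1}\,f_\ell$, which is orthogonal to the vectors of every other spread line.
3. Vectors of different spread lines have inner product at most $1/(q(q+1))$.

Form a sequence that begins with $q^2$ further new coordinate vectors and then lists the $v_x$, one spread line at a time. It has more than $q^4$ terms. It lies in dimension
$$q^2+q(q^2-q+1)+(q^3+1)=2q^3+q+1\le d-2.$$

We verify (5) with $\theta=q^{-2}$. By properties 1 and 2, each term is orthogonal to the sum of the preceding terms, so $\|V_s\|^2=s$. The pairwise bound follows from properties 1 and 3.

Now let $s<t$. If $s\le q^2$, then $\langle v_t,V_s\rangle=0$. If $s>q^2$, the initial vectors and the completed lines in $V_s$ contribute nothing to $\langle v_t,V_s\rangle$. At most $q$ terms remain, so
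$$\langle v_t,V_s\rangle\le\frac1{q+1}\le\frac{\sqrt s}{q^2}.$$
Lemma 4 therefore applies to the first $T$ terms for any $1\le T\le\mu^4q^4/16$. ∎

## C Proof of Results in Section 5

By rescaling, we take $\alpha=1$ throughout this appendix.

### C.1 Proof of Theorem 7

After round $t$, the scheme knows the polyhedron
$$Q=\{z:\langle w_s,z\rangle\ge\langle w_s,p\rangle\text{ for all }s\le t,\ p\in P_s\}.$$
By (1), it contains $yx$ for every $(x,y)\in S$. Let $c$ be its point of least norm. By the optimality conditions, $c$ is a nonnegative combination of the $w_s$, and
$$\langle c,z-c\rangle\ge0\quad\text{for all }z\in Q. \tag{6}$$
In particular, $\operatorname{margin}_S(c)\ge\|c\|$ when $c\ne0$.

Put $\Delta=1-\|c\|^2$. Initially $Q=\mathbb R^d$ and $\Delta=1$. If $\Delta\le\epsilon$, the scheme outputs $c$, which has margin at least $\sqrt{1-\epsilon}\ge1-\epsilon$. Otherwise it runs the following phase, with $c$ and $\Delta$ held fixed, and then recomputes them.

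**One phase.** Let
$$A=\tfrac13\big(\Delta^{-1}I+\Delta^{-2}cc^T\big)^{-1/2}.$$
For $\xi\in\mathbb R^d$, write $X=\langle c,A\xi\rangle/\Delta$ and $Y=\|A\xi\|^2/\Delta$. Then
$$X^2+Y=\|\xi\|^2/9,\qquad\|c+A\xi\|^2=1-\Delta+\Delta(2X+Y). \tag{7}$$
If $\|\xi\|\le1$, then $2X+Y\le7/9$. So $c+A\xi$ lies in the unit ball and may be attacked.

The first part of the phase uses a standard polytope approximation of the ball (see [18]). Split the coordinates into $J$ blocks of size at most $b$. In each block, take a $1/2$-net of the unit sphere with at most $5^b\le5k$ points. Let $C$ be the union of these nets. Every unit vector $W$ has a block of norm at least $J^{-1/2}$, so
$$\max_{\xi\in C}\langle W,\xi\rangle\ge\frac1{2\sqrt J}.$$
Attack $c+A\xi$ for every $\xi\in C$. This takes at most $5J$ rounds.

The second part attacks a running average. Set $U_0=0$. For $i=1,\dots,4J$, attack $c+A\bar U_{i-1}$, receive a model $w$, and set $W_i=Aw/\|Aw\|$ and $U_i=U_{i-1}+W_i$.

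**Progress.** Let $c+A\xi$ be the point of least norm in the new polyhedron. Since $A$ is symmetric, the new constraints give
$$\rho_i:=\langle W_i,\xi\rangle\ge\max\Big\{\frac1{2\sqrt J},\ \langle W_i,\bar U_{i-1}\rangle\Big\}.$$
Thus $M:=\sum_i\rho_i\ge\sqrt{4J}$, and Lemma 2 gives $\|U_{4J}\|\le2M$. But $M=\langle U_{4J},\xi\rangle$, so $\|\xi\|\ge1/2$.

By (7), $X^2+Y\ge1/36$. The new polyhedron lies inside the old one, so $X\ge0$ by (6). It follows that $2X+Y\ge1/36$: if $X\le2$ then $2X\ge X^2$, and otherwise the bound is immediate. By (7) again, the new value of $\Delta$ is at most $35\Delta/36$.

Hence $\lceil36\ln(1/\epsilon)\rceil$ phases suffice, each with at most $9J$ rounds. ∎

### C.2 Proof of Theorem 8

We construct a resisting oracle in the style of [19]. Its directions are found by Gluskin's Gaussian argument [21], and nearly tight constraints are frozen as in [22]. We use the following inequality.

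**Proposition 2** (Šidák [20]). *If $Y_1,\dots,Y_N$ are centered and jointly Gaussian, and $\lambda_i\ge0$, then $\mathbb P(|Y_i|\le\lambda_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le\lambda_i)$.*

Put $D=d-1$ and $k'=2k+2$. By adding rounds without attacks, we may assume that the scheme uses exactly $nL$ rounds.

**From separators to balls.** The map
$$\sigma(x)=\frac{(2x,\ 1-\|x\|^2)}{1+\|x\|^2}$$
sends $\mathbb R^D$ bijectively to the unit sphere of $\mathbb R^d$ minus its south pole. It satisfies
$$\|\sigma(x)-\sigma(x')\|=\frac{2\|x-x'\|}{\sqrt{(1+\|x\|^2)(1+\|x'\|^2)}}. \tag{8}$$

Consider a nonempty open ball $B=\{x:\|x\|^2-2\langle c,x\rangle+\beta<0\}$. Its image consists of the points $(\zeta',\zeta_d)$ of the sphere with
$$(1-\zeta_d)-2\langle c,\zeta'\rangle+\beta(1+\zeta_d)<0.$$
This affine inequality fails at the south pole. Hence $\sigma(B)$ is a cap $\{\zeta:\|\zeta\|=1,\ \langle w_B,\zeta\rangle>\tau_B\}$ for some unit vector $w_B$ and some $\tau_B$.

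Write each attacked vector, and also $0$, as a convex combination of two points of the sphere. *Mark* the preimages of these points under $\sigma$, ignoring the south pole. At most $k'$ points are marked in each round.

Suppose that $B$ contains no point marked in rounds $1,\dots,t$. Then $\langle w_B,p\rangle\le\tau_B$ for all $p\in P_t$, and in particular $\tau_B\ge0$. By (1), for every $x\in B$, the vector $w_B$ is a valid response in round $t$ for the dataset
$$S_x=\{(\gamma\sigma(x),1),\ (-\gamma\sigma(x),-1)\},\qquad\gamma=1+\epsilon.$$
It remains to choose such balls so that their intersection contains two well-separated points.

**The strategy.** Divide the rounds into phases $j=1,\dots,L$ of $n$ rounds each. For the analysis, add a phase $L+1$ with no new attacks.

Phase $j$ has a center $c_j\in\mathbb R^D$, with $c_1=0$, and uses the coordinates $\xi=10^j(x-c_j)$. In each round, the ERM chooses a unit vector $g\in\mathbb R^D$ and responds with $w_B$ for the nonempty open ball
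$$B=\{x:\|\xi\|^2+1<4\sqrt n\,\langle g,\xi\rangle\}. \tag{9}$$
Let $G$ be the sum of the vectors already chosen in the current phase. A point marked in phase $j-a$ has *age* $a$. The vector $g$ must satisfy three conditions.

1. It is orthogonal to the vectors already chosen in phase $j$.
2. For each $\ell\ge1$, it is orthogonal to every vector $g'$ of phase $j-\ell$ with $|\langle g',G\rangle|\ge2^\ell$.
3. Every marked point of age $a$ satisfies $|\langle g,\xi\rangle|\le(a+1)\|\xi\|/(4\sqrt n)$.

Let $G_j$ be the sum of all $n$ vectors of phase $j$. Put $\eta_j=G_j/\sqrt n$, which is a unit vector, and set $c_{j+1}=c_j+10^{-j}\eta_j$.

**Lemma 6.** *A unit vector satisfying conditions 1–3 always exists.*

*Proof.* The vectors of each phase are orthonormal, and $\|G\|^2\le n$. By Bessel's inequality, condition 2 involves at most $\sum_{\ell\ge1}n4^{-\ell}=n/3$ vectors. So conditions 1 and 2 define a subspace of dimension $D'\ge D-4n/3\ge D/2$.

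Let $\Gamma$ be a standard Gaussian vector in this subspace. Put $\lambda^2=D/(128n)\ge2\ln(2k')$. For a marked point of age $a$,
$$\mathbb P\big(|\langle\Gamma,\xi\rangle|>(a+1)\lambda\|\xi\|\big)\le e^{-(a+1)^2\lambda^2/2}\le(2k')^{-(a+1)}.$$
There are at most $k'n$ points of each age, so these probabilities sum to at most $n$. By Proposition 2 and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$, none of these events occurs with probability at least $e^{-2n}$.

The Chernoff bound for a chi-squared variable gives
$$\mathbb P(\|\Gamma\|^2\le D/8)\le\big(\tfrac14e^{3/4}\big)^{D'/2}\le e^{-D/8}<e^{-2n}.$$
Some outcome therefore avoids all of the events and has $\|\Gamma\|^2>D/8$. Since $\lambda/\sqrt{D/8}=1/(4\sqrt n)$, the vector $g=\Gamma/\|\Gamma\|$ satisfies condition 3. ∎

**Lemma 7.** *Each ball (9) excludes all points marked up to and including its round.*

*Proof.* We use induction on the phase. First consider a point $x$ marked before a completed phase $i$ began. It lies outside all $n$ balls of that phase. Averaging the $n$ resulting inequalities, in the coordinates of phase $i$, gives $\|\xi\|^2+1\ge4\langle\eta_i,\xi\rangle$. Equivalently, $\|\xi-2\eta_i\|\ge\sqrt3$, so $\|\xi-\eta_i\|\ge\sqrt3-1$. All later centers lie within $10^{-i}/9$ of $c_{i+1}$. Hence
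$$\|x-c_j\|\ge(\sqrt3-1-\tfrac19)10^{-i}\ge\tfrac12\,10^{-i}\qquad(j>i).$$

Now consider a marked point of age $a$ in phase $j$, in the coordinates of phase $j$. If $a\ge2$, take $i=j-a+1$ above to get $\|\xi\|\ge10^{a-1}/2\ge a+1$. If $a\le1$, use $\|\xi\|^2+1\ge2\|\xi\|$. In both cases, condition 3 gives
$$\|\xi\|^2+1\ge(a+1)\|\xi\|\ge4\sqrt n\,\langle g,\xi\rangle.\qquad∎$$

**Lemma 8.** *Every ball of phase $j$ contains $c_{j'}$ for all $j<j'\le L+2$.*

*Proof.* Let $g$ be the vector defining the ball. During phase $j+\ell$, the quantity $\langle g,G\rangle$ starts at zero and changes by at most $1$ in each round. By condition 2, it stops changing once its absolute value reaches $2^\ell$. Thus $|\langle g,G_{j+\ell}\rangle|\le2^\ell+1$. Also $\langle g,G_j\rangle=1$.

In the coordinates of phase $j$, the center $c_{j'}$ is $\xi=\sum_{\ell=0}^{j'-j-1}10^{-\ell}\eta_{j+\ell}$. Therefore
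$$4\sqrt n\,\langle g,\xi\rangle\ge4\Big(1-\sum_{\ell\ge1}\frac{2^\ell+1}{10^\ell}\Big)=\frac{23}9>\Big(\frac{10}9\Big)^2+1\ge\|\xi\|^2+1.\qquad∎$$

*Proof of Theorem 8.* Let $x=c_{L+1}$ and $x'=c_{L+2}$. By Lemmas 6–8, the first $nL$ responses are admissible for both $S_x$ and $S_{x'}$. The scheme therefore has the same output on both datasets.

The points $x,x'$ have norm at most $1/9$ and are at distance $10^{-L-1}$. By (8) and the definition of $L$,
$$\|\sigma(x)-\sigma(x')\|^2\ge10^{-2L-2}\ge16\epsilon.$$
The smaller of the output's two margins is at most their mean, and hence at most
$$\frac\gamma2\|\sigma(x)+\sigma(x')\|\le(1+\epsilon)\sqrt{1-4\epsilon}\le(1+\epsilon)(1-2\epsilon)<1-\epsilon.\qquad∎$$
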